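# Cycles, Chaos, and Undecidable Entry in Congested Communications Markets with Myopic Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the subscription dynamics of Ren, Park, and van der Schaar with any number of network service providers (NSPs). Prices are fixed and distinct, the quality of service (QoS) of each NSP is a non-increasing function of its market share, and all users simultaneously choose the best offer given the previous period's QoS. The equilibrium is unique, but it need not be reached. If at most two NSPs have non-constant QoS, we show that every trajectory converges to the equilibrium or to a cycle of length two. This threshold is sharp: for every positive continuous density of valuations on an interval $[0,\beta]$, three NSPs with suitable prices and QoS functions can reproduce any continuously differentiable interval map, including chaotic ones. We also determine the cycle lengths that occur in some market. They are exactly the positive integers other than three and four. Finally, we construct a market with six incumbents in which no algorithm can decide, from the initial market shares, whether an entrant with a given price and technology earns a positive long-term profit.

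## I. Introduction

An NSP that considers entering a wireless market must forecast its subscribers. Congestion makes this a dynamic problem, because an attractive network draws users, slows down, and then loses them. Ren, Park, and van der Schaar [1] modeled this process for femtocell markets and built their analysis of pricing, entry, and technology selection on its equilibrium. They treated one congested entrant, alone or facing one incumbent of constant QoS, and proved convergence when QoS degrades slowly enough. They left open markets with several incumbents and incumbents with general QoS functions.

The question behind this program is what the market does in the long run, and whether an entrant can predict it. In this paper we study that question for any number of NSPs, with no bound on how fast QoS degrades. Throughout, prices are fixed and distinct, users update simultaneously using the last observed QoS, and switching is free. Our results are the following.

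1. If at most two NSPs have non-constant QoS, every trajectory converges to the equilibrium or to a cycle of length two. The same holds for any number of NSPs with constant or strictly decreasing QoS, provided that the set of NSPs with subscribers eventually stops changing (Theorem 1).
2. No market has a cycle of length three or four. Every other length occurs in some market with at most six NSPs (Theorem 2).
3. Three NSPs with suitable prices and QoS functions can reproduce any continuously differentiable interval map (Theorem 3). Hence three is the least number of congested NSPs that permits chaos.
4. In one fixed market with six incumbents, it is undecidable from the initial shares whether entry at a given price is profitable (Theorem 4).

The first three results hold for every valuation distribution allowed in [1]. The fourth uses one explicit distribution.

One mechanism links these results. While every NSP has subscribers, each competes only with its neighbors in the price order, and this chain structure forces simple behavior. When an NSP loses all its subscribers for a period, its two neighbors compete directly, which reverses the sign of their influence on each other. We show that such a temporary exit can recur on its own and can be used to compute.

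Section II discusses earlier work and Section III gives the model. Section IV treats markets that settle, Section V treats cycles and chaos, and Section VI treats entry. Section VII gives a numerical example and Section VIII concludes. The proofs are in the appendices.

## II. Related Work

The closest work is [1], together with its precursor [2]. There the dynamics reduces to a non-increasing map of one variable, and convergence follows from a contraction condition. That argument gives no information once the condition fails.

With one NSP, the dynamics is a cobweb model with naive expectations. It is classical that monotone curves then allow no cycle longer than two. Hommes [3] obtained chaos with monotone curves, but by using adaptive expectations. In congestion games, [4] and [5] obtained chaos from multiplicative weights, a rule that accumulates past costs. In the game studied in [6], discarding all but the last period's costs leaves convergence or cycles of length two. Our users also remember only one period, yet three NSPs suffice for chaos.

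Goles and Olivos [7] proved a period-two theorem for simultaneous threshold updates. It requires linear symmetric interactions, which nonlinear QoS functions do not provide. Smillie [8] proved convergence for tridiagonal systems by counting sign changes, and Alseidi, Margaliot, and Garloff [9] developed a discrete-time theory under total positivity. Our proof of Theorem 1 uses their counting idea. These theories assume a fixed sign pattern, however, and this is what a temporary exit destroys. Lemma 2 below remains valid through exits.

Andrade, Frongillo, and Piliouras [10] proved that the replicator dynamics is Turing complete in a very large matrix game with freely designed payoffs. In Theorem 4 there are seven NSPs, users differ in one parameter, and the only externality is congestion within each network. Encoding a machine in a planar piecewise-linear map is a known technique [11]. Our contribution is to realize such a map under these economic restrictions.

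## III. Model

### A. NSPs

There are $n$ NSPs $\mathcal S_1,\dots,\mathcal S_n$ with prices $0<p_1<\dots<p_n$. Their market shares form a vector in
$$\Lambda=\Big\{\lambda\in\mathbb R_+^n:\sum_i\lambda_i\le1\Big\}.$$
With share $\lambda_i$, NSP $\mathcal S_i$ delivers QoS $g_i(\lambda_i)$. It is *active* if $\lambda_i>0$, and *congested* if $g_i$ is not constant.

*Assumption 1:* Each $g_i:[0,1]\to(0,\infty)$ is continuous and non-increasing.

### B. Users

There is a unit mass of users. A user with valuation $\alpha$ obtains $\alpha q_i-p_i$ from an NSP with QoS $q_i$. Not subscribing is option $0$, with $p_0=q_0=0$.

*Assumption 2:* Valuations have a distribution function $F$ supported on $[0,\beta]$, with a density $f$ that is positive and continuous there.

Let $D(q)\in\Lambda$ be the vector of shares when every user picks the best option under the QoS vector $q$. Ties affect only finitely many valuations, because prices are distinct. The subscription dynamics is
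$$q_i^t=g_i(\lambda_i^{t-1}),\qquad \lambda^t=D(q^t)=:h(\lambda^{t-1}).\tag{1}$$

*Definition 1:* An *equilibrium* is a fixed point of $h$. A *cycle of length $T$* is an orbit of $h$ with least period $T$. A sequence *settles* if its even terms converge and its odd terms converge.

The map $h$ is continuous by Lemma 1 below. A trajectory that settles therefore converges to an equilibrium or to a cycle of length two.

### C. Assumptions and Remarks

*Remark 1 (Relation to [1]):* The monopoly of [1] is the case $n=1$. Its duopoly, with the entrant charging the lower price, is a case of $n=2$ with $g_2$ constant. The QoS functions in [1] are continuously differentiable, as are those constructed in Theorems 2 and 3. Those in Theorem 4 are piecewise linear.

*Remark 2 (Scope):* The QoS functions in our examples are constructed for the purpose. They show what the model permits, and we do not claim that they are typical of radio networks.

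## IV. Markets That Settle

### A. User Subscription Dynamics

We begin with the standard description of demand under vertical differentiation. Given $q$, the *hull* is the least concave function on $[0,p_n]$ lying on or above the points $(p_i,q_i)$, $0\le i\le n$. Let $y_i$ be its value at $p_i$, and let
$$s_k=\frac{y_k-y_{k-1}}{p_k-p_{k-1}}.$$
The *vertices* are $0$, $n$, and the indices $i$ with $s_i>s_{i+1}$. We have $y_i\ge q_i$, with equality at vertices.

Put $H(s)=1-F(1/s)$ for $s>0$, and $H(s)=0$ otherwise. This function is continuous, vanishes up to $1/\beta$, and has a positive continuous derivative on $(1/\beta,\infty)$.

**Lemma 1.** *If $\lambda=D(q)$, then $x_k:=\sum_{i\ge k}\lambda_i$ equals $H(s_k)$ for $1\le k\le n$. In particular, $D$ is continuous and every active NSP is a vertex.*

**Proposition 1.** *Every market has exactly one equilibrium.*

Both proofs are in Appendix A.

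Our main tool compares two QoS vectors $q$ and $q'$. We write $\Delta$ for the value under $q'$ minus the value under $q$. The lemma assigns to each change of share a change of QoS that accounts for it, in such a way that the assignments never cross.

**Lemma 2.** *Let $N=\{i\ge1:\Delta\lambda_i\ne0\}$. There is a non-decreasing map $\pi:N\to\{1,\dots,n\}$ such that, for $i\in N$ and $j=\pi(i)$:*

*(a) If $j=i$, then $\Delta q_i\,\Delta\lambda_i>0$. If $j\ne i$, then $\Delta q_j\,\Delta\lambda_i<0$.*

*(b) If $j\ne i$, then $\Delta y_m\,\Delta\lambda_i\le0$ for all $m$ from $i$ to $j$ inclusive, strictly for $m\ne i$.*

*(c) Every NSP strictly between $i$ and $j$ is inactive under $q$ or under $q'$.*

*Proof:* See Appendix B. $\square$

### B. Convergence

**Theorem 1.** *A trajectory of (1) settles in each of the following cases.*

*(i) At most two NSPs are congested.*

*(ii) Each $g_i$ is constant or strictly decreasing, and the set of active NSPs along the trajectory is eventually constant.*

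*Proof:* See Appendix C. $\square$

Part (i) allows any number of additional NSPs with constant QoS. In such markets, the equilibrium attracts every trajectory if and only if there is no cycle of length two. For a monopolist this gives an exact counterpart of the sufficient condition in [1, Theorem 1].

**Corollary 1.** *Let $n=1$. The dynamics converges at every positive price and from every initial share if and only if $F^{-1}(1-\lambda)/g_1(\lambda)$ is strictly decreasing on $[0,1]$.*

*Proof:* See Appendix C. $\square$

With uniform valuations, the condition holds for every positive linearly-degrading QoS function. This explains the convergence observed numerically in [1] outside the contraction condition.

## V. Markets With Three or More Congested NSPs

### A. Cycle Lengths

With more NSPs, longer cycles appear. Exactly two lengths remain impossible.

**Theorem 2.** *No market has a cycle of length $3$ or $4$. For every $F$ satisfying Assumption 2 and every positive integer $T\notin\{3,4\}$, some market with distribution $F$, at most six NSPs, and smooth QoS functions has a cycle of length $T$.*

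*Proof:* See Appendix E. $\square$

In particular, no market has a second period doubling from length two to length four.

To construct cycles, we reduce the problem to finitely many linear inequalities. For given prices and any $y\in\mathbb R^n$, put $y_0=0$ and define
$$\sigma_k=\frac{y_k-y_{k-1}}{p_k-p_{k-1}}\quad(k\le n),\qquad \sigma_{n+1}=0,\qquad (Ly)_i=\sigma_i-\sigma_{i+1}.$$
When $p_i=i$, this reads $(Ly)_i=2y_i-y_{i-1}-y_{i+1}$ for $i<n$, and $(Ly)_n=y_n-y_{n-1}$.

*Definition 2:* A *pattern* consists of vectors $z^t\le y^t$ in $\mathbb R^n$, indexed by $t$ modulo $T$, such that $\ell^t=Ly^t$ satisfies:

- (P1) If $z_i^t<y_i^t$, then $i<n$ and $\ell_i^t=\min_{t'}\ell_i^{t'}$.
- (P2) If $z_i^{t+1}>z_i^{t'+1}$, then $\ell_i^t<\ell_i^{t'}$.

The pattern is *strict* if, for each $i$, the $T$ numbers $z_i^t$ are distinct.

Here $z$, $y$, and $\ell$ represent fluctuations of the QoS, the hull, and the shares. Condition (P1) allows an NSP to fall below the hull only when its share is lowest. Condition (P2) says that the pairs $(\ell_i^t,z_i^{t+1})$ lie on the graph of a non-increasing function.

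**Lemma 3.** *Fix a pattern, a distribution $F$, and $s_*>1/\beta$. There is a vector $\bar y$ such that, for all small $\varepsilon>0$, the vectors*
$$\bar q^t=s_*p+\varepsilon(\bar y+z^t),\qquad \bar\lambda^t=D(\bar q^t)$$
*satisfy $\bar\lambda_i^t<\bar\lambda_i^{t'}$ whenever $\bar q_i^{t+1}>\bar q_i^{t'+1}$. Hence they form a periodic orbit of (1) for some smooth QoS functions.*

*Proof:* See Appendix D. $\square$

### B. Chaos With Three NSPs

Table I gives a strict pattern of length five with three NSPs. Its last column verifies (P2). The middle NSP has no subscribers at $t=1$.

**TABLE I.** A strict pattern for $p=(1,2,3)$. Entries are listed for $t=0,\dots,4$. A bracket gives $z$ where it differs from $y$.

| $i$ | $y_i^t$ | $\ell_i^t$ | Pairs $(\ell_i^t,z_i^{t+1})$, sorted |
|---|---|---|---|
| 1 | −17, −1, −18, 0, −19 | −35, −7, −38, 0, −34 | (−38, 0), (−35, −1), (−34, −17), (−7, −18), (0, −19) |
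| 2 | 1, 5 [−5], 2, 0, −4 | 20, −14, −1, 0, −13 | (−14, 2), (−13, 1), (−1, 0), (0, −4), (20, −5) |
| 3 | −1, 25, 23, 0, 24 | −2, 20, 21, 0, 28 | (−2, 25), (0, 24), (20, 23), (21, 0), (28, −1) |

Small deviations from this cycle can be made to follow any smooth rule.

**Theorem 3.** *Let $F$ satisfy Assumption 2, and let $\varphi:[0,1]\to[0,1]$ be continuously differentiable. There are a market with distribution $F$, three NSPs, and continuously differentiable QoS functions, and an arc $\Gamma\subset\Lambda$, such that $h^5(\Gamma)\subseteq\Gamma$ and $h^5|_\Gamma$ is topologically conjugate to $\varphi$. Moreover, $h$ maps a nonempty open set of initial shares into $\Gamma$.*

*Proof:* See Appendix F. $\square$

For $\varphi(w)=4w(1-w)$, the market has cycles of every length divisible by five and topological entropy at least $(\log2)/5$.

The reason for this freedom is as follows. A rise in the QoS of $\mathcal S_2$ at $t=0$ relieves both rivals, so both improve at $t=1$. At that moment $\mathcal S_2$ is inactive, and the two improvements act on the share of $\mathcal S_1$ with opposite signs. That share is then essentially a difference of two increasing functions, and such a difference can have any shape.

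## VI. Entry

As in [1], an entrant $\mathcal S_e$ pays a cost $k$ per period for its technology. When convergence is not guaranteed, its long-term profit must be evaluated along the trajectory:
$$\Pi(\lambda^0)=\liminf_{T\to\infty}\frac1T\sum_{t=1}^Tp_e\lambda_e^t-k.$$
Entry is profitable if $\Pi(\lambda^0)>0$.

**Theorem 4.** *Let $f(\alpha)=\frac23\min\{1,\alpha^{-2}\}$ on $[0,2]$. There is a market with this density, six incumbents, and one entrant in which no algorithm decides, given a rational $\lambda^0\in\Lambda$, whether $\Pi(\lambda^0)>0$. The prices, the cost $k>0$, and the entrant's constant QoS are rational. The incumbents' QoS functions are piecewise linear, with finitely many pieces and rational coefficients.*

*Proof:* See Appendix G. $\square$

On the instances in the proof, $\Pi$ equals $k$ or $-k$. Thus the profit cannot even be approximated with error less than $k$. Any procedure that evaluates entry from exact initial shares must therefore restrict the market, for example through a convergence condition.

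## VII. Numerical Results

Lemma 3 produces cycles of small amplitude, but the fluctuations can be large. Take valuations uniform on $[0,1]$, prices $(18,36,54)$, and $q^t=(75,111,133)+z^t$ with $z^t$ from Table I. Table II lists the shares given by Lemma 1, together with one further vector $q^*$ and its shares $\lambda^*=D(q^*)$.

**TABLE II.** A cycle of length five with uniform valuations. Shares are rounded.

| | $t=0$ | $t=1$ | $t=2$ | $t=3$ | $t=4$ | Equilibrium |
|---|---|---|---|---|---|---|
| $q_1$ | 58 | 74 | 57 | 75 | 56 | 58.2 |
| $q_2$ | 112 | 106 | 113 | 111 | 107 | 111.5 |
| $q_3$ | 132 | 158 | 156 | 133 | 157 | 154 |
| $\lambda_1$ | 0.0230 | 0.1853 | 0.0056 | 0.2600 | 0.0315 | 0.0284 |
| $\lambda_2$ | 0.5667 | 0 | 0.0972 | 0.3182 | 0.0071 | 0.0858 |
| $\lambda_3$ | 0.1000 | 0.5714 | 0.5814 | 0.1818 | 0.6400 | 0.5765 |

For each $i$, the five points $(\lambda_i^t,q_i^{t+1})$ and the point $(\lambda_i^*,q_i^*)$ lie on a strictly decreasing positive curve, which we take as $g_i$. Along the cycle, the share of $\mathcal S_3$ ranges from 10% to 64%, and its average revenue is about 28% below its equilibrium revenue. NSP $\mathcal S_2$ earns more than twice its equilibrium revenue. An entry decision based on the equilibrium can therefore err in either direction.

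## VIII. Conclusion

We studied congested markets with fixed prices and simultaneous myopic subscription decisions. Markets with at most two congested NSPs always settle, while three NSPs can be chaotic. The possible cycle lengths are all positive integers except three and four, and with six incumbents the profitability of entry can be undecidable. It remains open how few incumbents suffice for undecidability, and which of these results survive switching costs or asynchronous updates.

## Appendix A: Proofs of Lemma 1 and Proposition 1

A user with $\alpha>0$ maximizes $q_i-p_i/\alpha$. Unless $1/\alpha$ is one of the slopes $s_k$, the unique maximizer is the vertex at which a line of slope $1/\alpha$ supports the hull. Its index is at least $k$ exactly when $s_k>1/\alpha$, so $x_k=H(s_k)$. The hull depends continuously on $q$, and $\lambda_i=x_i-x_{i+1}$ with $x_{n+1}=0$. This proves Lemma 1.

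An equilibrium exists by Brouwer's theorem. Suppose that $\lambda\ne\lambda'$ are equilibria, with QoS vectors $q$ and $q'$. A positive mass of users choose differently under $q$ and $q'$. For almost every user who moves from option $i$ to option $j\ne i$, adding the two preference inequalities gives $\Delta q_j>\Delta q_i$. Integrating over users gives $\sum_i\Delta q_i\Delta\lambda_i>0$. This is impossible because each $g_i$ is non-increasing. $\blacksquare$

## Appendix B: Proof of Lemma 2

We define $\pi(i)$ when $\Delta\lambda_i>0$. When $\Delta\lambda_i<0$, we apply the same rule with $q$ and $q'$ exchanged. Since $i$ is active under $q'$, we have $q_i'=y_i'$, and hence $\Delta q_i\ge\Delta y_i$.

*Case 1 ($\Delta y_i>0$):* Set $\pi(i)=i$. Then $\Delta q_i>0$.

*Case 2 ($\Delta y_i\le0$ and $\Delta x_i>0$):* Let $\pi(i)=j$ be the largest vertex of $q$ below $i$. For $j<m\le i$ we have $x_m=x_i$ and $x_m'\ge x_i'$. Thus $\Delta x_m>0$, and so $\Delta s_m>0$. It follows that
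$$\Delta y_j<\Delta y_{j+1}<\dots<\Delta y_i\le0.$$

*Case 3 ($\Delta y_i\le0$ and $\Delta x_i\le0$):* Here $\Delta x_{i+1}=\Delta x_i-\Delta\lambda_i<0$, so $i<n$. Let $\pi(i)=j$ be the smallest vertex of $q$ above $i$. For $i<m\le j$ we have $x_m=x_{i+1}$ and $x_m'\le x_{i+1}'$. Thus $\Delta x_m<0$, so $\Delta s_m<0$, and
$$0\ge\Delta y_i>\Delta y_{i+1}>\dots>\Delta y_j.$$

In Cases 2 and 3, $q_j=y_j$ gives $\Delta q_j\le\Delta y_j<0$. In particular $j\ne0$. Properties (a) and (b) follow. An index strictly between $i$ and $j$ is not a vertex of $q$, which gives (c).

For monotonicity we use two facts, both valid for either sign of $\Delta\lambda_i$.

First, $|\Delta y_m|$ increases strictly as $m$ moves from $i$ to $\pi(i)$.

Second, if $m\in N$ lies strictly between $i$ and $\pi(i)$, then $\pi(m)=\pi(i)$. Indeed, in the notation above $\lambda_m=0$, so $\Delta\lambda_m>0$. Also $\Delta y_m<0$, and $\Delta x_m$ is positive in Case 2 and negative in Case 3. Hence $m$ falls under the same case as $i$ and is sent to the same vertex.

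Now suppose that $i<i'$ and $\pi(i)>\pi(i')$. The second fact excludes both $\pi(i')<i$ and $\pi(i)>i'$. Therefore $i\le\pi(i')<\pi(i)\le i'$. The first fact, applied to $i$, gives $|\Delta y_{\pi(i')}|<|\Delta y_{\pi(i)}|$. Applied to $i'$, it gives the reverse inequality, a contradiction. $\blacksquare$

## Appendix C: Proofs of Theorem 1 and Corollary 1

Fix a trajectory and a lag $\tau\ge1$. Put $d^t=\lambda^{t+\tau}-\lambda^t$ and $N_t=\{i:d_i^t\ne0\}$. Let $\pi_t$ be the map of Lemma 2 for the pair $(q^t,q^{t+\tau})$. If $q_j^{t+\tau}-q_j^t\ne0$, then $j$ is congested and $d_j^{t-1}$ has the opposite sign. Hence $\pi_t$ maps $N_t$ to congested members of $N_{t-1}$, and
$$\operatorname{sgn}d_i^t=\begin{cases}-\operatorname{sgn}d_i^{t-1}&\text{if }\pi_t(i)=i,\\ \phantom{-}\operatorname{sgn}d_{\pi_t(i)}^{t-1}&\text{if }\pi_t(i)\ne i.\end{cases}\tag{2}$$

Take $\tau=2$. Let $I$ be a set of NSPs, and let $r(i)$ be the rank of $i$ within $I$. Suppose that, for all large $t$, $\pi_t$ maps $N_t\cap I$ into $I$ and changes ranks by at most one. Form the word $W_t$ that lists the signs
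$$(-1)^{t+r(i)}\operatorname{sgn}d_i^t,\qquad i\in N_t\cap I,$$
in increasing order of $i$.

By (2) and the monotonicity of $\pi_t$, the word $W_t$ arises from $W_{t-1}$ by deleting and repeating letters. Its number of maximal runs of equal letters cannot increase, and it decreases if the first letter changes. So either $W_t$ is eventually empty, or its number of runs and its first letter are eventually constant.

For the first member $i$ of $I$, it follows that $(-1)^td_i^t$ is eventually nonnegative or eventually nonpositive. The even and odd subsequences of $\lambda_i^t$ are then eventually monotone, so $\lambda_i^t$ settles. The last letter of $W_t$ is determined by the first letter and the number of runs, so the share of the last member of $I$ settles too.

*Part (i).* Let $I$ be the set of congested NSPs. Since $|I|\le2$, the argument above shows that their shares settle. Hence $q^t$ settles, and so does $\lambda^t=D(q^t)$.

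*Part (ii).* Discard finitely many periods and delete the inactive NSPs, which changes no user's choice. All remaining NSPs are vertices, and $|\pi_t(i)-i|\le1$ by Lemma 2(c). The argument above therefore applies to every maximal block $I$ of consecutive congested NSPs.

We show by induction that each $q_k^t$ settles, starting from $q_0^t=0$. Suppose that $q_0^t,\dots,q_k^t$ settle. If NSP $k+1$ is uncongested or is first in its block, then $q_{k+1}^t$ settles. Otherwise $k\ge1$ and $g_k$ is strictly decreasing, so $\lambda_k^t$ settles. Then
$$H(s_{k+1}^t)=H(s_k^t)-\lambda_k^t$$
settles. The slopes $s_{k+1}^t$ lie in a compact subinterval of $[1/\beta,\infty)$, on which $H$ is injective. Thus $s_{k+1}^t$ settles, and so does $q_{k+1}^t$. This completes the induction, and $\lambda^t=D(q^t)$ settles. $\blacksquare$

*Proof of Corollary 1.* Put $P(\lambda)=F^{-1}(1-\lambda)$ and $\psi=P/g_1$. By Theorem 1, convergence fails only if there is a cycle $\{a,b\}$ with $a<b$. Such a cycle satisfies $P(b)g_1(a)=p_1\ge P(a)g_1(b)$, where the inequality can be strict only if $a=0$. Hence $\psi(b)\ge\psi(a)$.

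Conversely, $\psi$ is continuous, positive on $[0,1)$, and zero at $1$. If it is not strictly decreasing, then $\psi(a)=\psi(b)$ for some $a<b<1$. At the price $p_1=P(b)g_1(a)$, the map $h$ exchanges $a$ and $b$. $\blacksquare$

## Appendix D: Proof of Lemma 3

The map $L$ is invertible. Choose $\bar y$ so that $(L\bar y)_i=-\min_t\ell_i^t$ if $z_i^t<y_i^t$ for some $t$, and $(L\bar y)_i=1-\min_t\ell_i^t$ otherwise.

Then $L(\bar y+y^t)\ge0$, so the polygonal line from the origin through the values $s_*p+\varepsilon(\bar y+y^t)$ is concave. By (P1), it has no corner at any index with $z_i^t<y_i^t$. It is therefore the hull of $\bar q^t$.

Expanding $H$ at $s_*$ in Lemma 1 gives
$$\bar\lambda_i^t-\bar\lambda_i^{t'}=\varepsilon H'(s_*)(\ell_i^t-\ell_i^{t'})+o(\varepsilon).$$
Since $H'(s_*)>0$, condition (P2) gives the claimed inequalities for small $\varepsilon$. The entries of $\bar q^t$ are also positive for small $\varepsilon$. The finitely many points $(\bar\lambda_i^t,\bar q_i^{t+1})$ can thus be interpolated by a smooth, positive, non-increasing $g_i$. $\blacksquare$

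## Appendix E: Proof of Theorem 2

We use (2) and the fact that a non-decreasing map of a nonempty finite set of integers into itself has a fixed point.

*No cycle of length four.* Take $\tau=2$ on such a cycle. Then $d^2=-d^0\ne0$, so $\pi_1\circ\pi_2$ maps $N_2=N_0$ into itself. Let $i$ be a fixed point. Either both steps keep the index or both change it. In both cases (2) gives $\operatorname{sgn}d_i^2=\operatorname{sgn}d_i^0$, a contradiction.

*No cycle of length three.* Take $\tau=1$, so that $d^3=d^0\ne0$. A fixed point of $\pi_1\circ\pi_2\circ\pi_3$ gives indices with $i_{t-1}=\pi_t(i_t)$ for $t=1,2,3$, and $i_3=i_0$. By (2), the number of steps that keep the index is even. It cannot be two, because the third step would then keep the index as well. So $i_1,i_2,i_3$ are distinct, and the numbers $d_{i_t}^t$ have a common sign $\varsigma$.

Let $m$ be the middle one of the three indices. For each $t$ it lies between $i_t$ and $i_{t-1}$ inclusive. Writing $y^t$ for the hull of $q^t$, Lemma 2(b) gives
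$$\varsigma\,(y_m^{t+1}-y_m^t)\le0,\qquad t=1,2,3,$$
strictly when $i_t\ne m$. These three differences sum to zero, a contradiction.

*Lengths one and two.* Proposition 1 gives length one. The proof of Corollary 1 gives length two for $g_1(\lambda)=e^{-c\lambda}$ with $c$ large.

*Lengths $5+J$ with $J\ge0$.* We start from the five vectors in Table III.

**TABLE III.** Vectors for $p=(1,\dots,6)$, in the notation of Table I. The symbol ∗ marks the position of the pairs described below.

| $i$ | $y_i^t$ | $\ell_i^t$ | Pairs, sorted |
|---|---|---|---|
| 1 | 0, 0, −4, 1, 0 | 0, 3, −8, 2, −2 | (−8, 1), (−2, 0), (0, 0), ∗, (2, 0), (3, −4) |
| 2 | 0, −3, 0, 0, 2 [−3] | 1, −7, −7, 94, −7 | (−7, 0), ∗, (1, −3), (94, −3) |
| 3 | −1, 1, 11, −95, 11 | −2, −3, 1, −142, 0 | (−142, 11), (−3, 11), (−2, 1), ∗, (1, −95) |
| 4 | 0, 8 [0], 21, −48, 20 | 1, −2, 31, −1, 30 | (−2, 21), (−1, 20), ∗, (1, 0), (30, 0), (31, −48) |
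| 5 | 0, 17 [−1], 0, 0, −1 | 1, −21, −20, 1, −21 | (−21, 0), (−20, 0), ∗, (1, −1) |
| 6 | −1, 47, −1, 47, −1 | −1, 30, −1, 47, 0 | (−1, 47), ∗, (30, −1), (47, −1) |

We lengthen the cycle by an outward spiral, as in Štefan's cycles for interval maps [12]. Let $\theta=-1/4$. Between $t=4$ and the return to $t=0$, insert the $J$ vectors
$$\theta^Jy^0,\ \theta^{J-1}y^0,\ \dots,\ \theta y^0,$$
each with $z=y$. Their $\ell$-entries have absolute value at most $1/2$. The row minima are therefore unchanged, and (P1) holds.

In rows 1, 2, 4, and 5 we have $y_i^0=0$. The pairs not listed in the table have the form $(\ell,0)$ with $|\ell|\le1/4$, and they fit at ∗.

In rows 3 and 6, the pairs not listed are
$$(\theta^j\ell_i^0,\,-\theta^{j-1})\quad(1\le j\le J)\qquad\text{and}\qquad(0,\,-\theta^J).$$
The first $J$ lie on a line of negative slope through the origin. The last has abscissa zero and an ordinate smaller in absolute value than all of theirs. So these pairs lie on a non-increasing graph. They are contained in $[-\frac12,\frac12]\times[-1,1]$, and hence fit at ∗.

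Thus (P2) holds, and Lemma 3 gives a periodic orbit. The entry $-95$ occurs once per round, so the least period is $5+J$. $\blacksquare$

## Appendix F: Proof of Theorem 3

*Local responses.* We first describe a construction that is also used in Appendix G. Let $(\bar q^t,\bar\lambda^t)$ be the cycle obtained from a strict pattern as in Appendix D. For each $i$, the points $(\bar\lambda_i^t,\bar q_i^{t+1})$ have distinct abscissae and lie on a strictly decreasing curve. At each $t$, every NSP is either a vertex or strictly below the hull. Hence small deviations $u^t=q^t-\bar q^t$ do not change the set of vertices.

For each $i$ and each $t$ modulo the cycle length, we may prescribe $u_i^{t+1}$ as a non-increasing function of $\lambda_i^t-\bar\lambda_i^t$ on a compact interval. We call this function a *response*. A response that we do not specify is zero on a fixed small neighborhood of zero. If all the intervals and values are close enough to zero, the resulting pieces of $g_i$ are disjoint and correctly ordered. They can then be joined into a positive non-increasing function. This function can be taken continuously differentiable, or piecewise linear, if the responses are.

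*The construction.* Use the cycle from Table I, and let $\bar s_k^t$ be its hull slopes. For small $\delta>0$ and $w\in[0,\delta]$, put $w'=\delta\varphi(w/\delta)$. We choose responses that make $u^0,\dots,u^5$ equal to
$$(0,w,0),\ \ (U(w),0,w),\ \ (w',0,0),\ \ (-w',0,0),\ \ (w',0,0),\ \ (0,w',0),\tag{3}$$
where $U$ is defined next.

At $t=1$, NSP 2 is below the hull, so
$$\lambda_1^1=H(\bar s_1^1+u_1)-H\Big(\bar s_2^1+\frac{u_3-u_1}{2}\Big).$$
The right side has a positive derivative in $u_1$ and a negative derivative in $u_3$. By the implicit function theorem, the equation $\lambda_1^1-\bar\lambda_1^1=v$ has a continuously differentiable solution $u_1=G(v,u_3)$ near the origin, with $G(0,0)=0$ and $\partial_2G>0$. Set $U(w)=G(-cw',w)$. Then
$$U'(w)=\partial_2G-c\,\varphi'(w/\delta)\,\partial_1G.$$
For a sufficiently small constant $c>0$, this derivative is positive for all small $\delta$.

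We now check that each step of (3) is given by non-increasing responses. In each step, the relevant share has a nonzero derivative in $w$ or $w'$, so the response is well defined and continuously differentiable. For $t\ge1$ we define it for all $w'\in[0,\delta]$.

- At $t=0$, the shares $\lambda_1$ and $\lambda_3$ decrease in $w$, and the outputs $U(w)$ and $w$ increase.
- At $t=1$, the deviation of $\lambda_1$ is $-cw'$, and the output is $w'$.
- At $t=2$, $\lambda_1$ increases in $w'$, and the output is $-w'$.
- At $t=3$, $\lambda_1$ decreases in $w'$, and the output is $w'$.
- At $t=4$, $\lambda_2=H(\bar s_2^4-w')-H(\bar s_3^4)$ decreases in $w'$, and the output is $w'$.

All deviations are $O(\delta)$, so these responses define QoS functions when $\delta$ is small.

Let $\Gamma=\{D(\bar q^0+(0,w,0)):0\le w\le\delta\}$. The parametrization is injective, because $\lambda_1$ decreases strictly in $w$. By (3), $h^5$ acts on $\Gamma$ as $w\mapsto\delta\varphi(w/\delta)$.

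Finally, consider any share vector with $\lambda_1$ and $\lambda_3$ near $\bar\lambda_1^4$ and $\bar\lambda_3^4$, and with $\lambda_2$ interior to the interval used at $t=4$. Its next QoS vector is $\bar q^0+(0,w,0)$ for some $w\in[0,\delta]$. These share vectors form the required open set. $\blacksquare$

## Appendix G: Proof of Theorem 4

A two-counter machine has finitely many states and two nonnegative integer counters. In each step it reads its state and which counters are zero. It then changes state and changes each counter by at most one, keeping both nonnegative. We use Minsky's theorem [13]: for some fixed machine of this kind, it is undecidable whether it reaches its halting state from given initial counter values.

*Step 1: A planar map.* Insert before each step of this machine an idle step, which ignores the counters and leaves them unchanged. Number the resulting states $1,\dots,J$. Put $M=2J+4$, and let $\zeta(m)$ be $1$ if $m=0$ and $0$ otherwise. Encode state $j$ and counters $m_1,m_2$ by
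$$a=M\zeta(m_1)+2j+r_1+2^{-m_1-1},\qquad b=M\zeta(m_2)+2j-r_2+2^{-m_2-1},$$
where $r_1,r_2\in\{0,1\}$. Call the code *valid* if $j$ is idle, or if $r_1=\zeta(m_2)$ and $r_2=\zeta(m_1)$.

The number $a$ determines $j$, $m_1$, and $r_1$. For non-halting $j$, let $j'$ and $m_1'$ be the next state and first counter when $r_1$ is used as the value of $\zeta(m_2)$. Define
$$A(a)=M\zeta(m_1')+2j'+2^{-m_1'-1}.$$
Define $B(b)$ in the same way, with the roles of the counters exchanged. Set $A=-2$ on codes of the halting state and on $[-2,-1]$.

The codes have finitely many integer parts. For each integer part, $A$ and $B$ are affine on the codes whose counter is at least $2$, and there is at most one other code. So $A$ and $B$ extend to bounded continuous piecewise-linear functions on $\mathbb R$, with finitely many rational pieces. Let the integer $K\ge1$ be a Lipschitz constant for both.

Let $\chi$ be $0$ up to $M-1$, be $1$ from $M$ on, and be linear in between. Consider the map $(a,b)\mapsto(a',b')$ given by
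$$\tilde b=b-\frac{\chi(a)}{K},\qquad a'=A(a)+\chi(\tilde b),\qquad b'=B(b)-\chi(a).\tag{4}$$
On codes we have $\chi(a)=\zeta(m_1)$ and $\chi(\tilde b)=\zeta(m_2)$. Thus (4) sends a valid non-halting code to a code of the next configuration, in which $r_1,r_2$ record the old zero tests. The new code is valid, because every non-idle state follows a step that leaves the counters unchanged.

Consequently, if the machine never halts, then $A(a)>0$ at every iteration. If it halts, then $A(a)=-2$ from some iteration on. All iterates lie in a bounded set that does not depend on the initial code.

*Step 2: A cycle of six incumbents.* Take prices $(1,2,3,203,204,205)$, and put $\eta=1/200$. Let NSPs 1–3 follow Table I, and let NSPs 4–6 follow it with a delay of two periods.

Rows 1, 2, 5, and 6 of $\ell$ are then as in Table I, up to the delay. Rows 3 and 4 involve $\sigma_4=\eta(y_4-y_3)$, which has absolute value below $1/4$. Up to this error, row 3 is as in Table I, and row 4 is a delayed copy of $(-18,-6,-20,0,-15)$. The latter has the same order as row 1 of Table I. So we have a strict pattern, in which NSP 2 is inactive at $t=1$ and NSP 5 is inactive at $t=3$.

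For the stated density, $H(s)=\frac23(s-\frac12)$ on $[\frac12,1]$. Apply Lemma 3 with $s_*=3/4$ and a small rational $\varepsilon$. The resulting cycle is rational. A small QoS deviation $\delta u$ changes the shares by exactly $\frac23\delta v$, where
$$\begin{aligned}
v_1&=2u_1-u_2, & v_2&=2u_2-u_1-u_3, & v_3&=u_3-u_2+\eta(u_3-u_4),\\
v_4&=u_4-u_5+\eta(u_4-u_3), & v_5&=2u_5-u_4-u_6, & v_6&=u_6-u_5.
\end{aligned}$$
In these formulas, $u_2$ is replaced by $(u_1+u_3)/2$ at $t=1$, and $u_5$ is replaced by $(u_4+u_6)/2$ at $t=3$.

*Step 3: Realizing the map.* The functions
$$U(a)=\tfrac13\big(a-A(a)/K\big),\qquad V(b)=b-B(b)/K$$
are non-decreasing. Consider the following schedule, whose last column is computed from Step 2.

| $t$ | $u^t$ | Entries of $v^t$ used next |
|---|---|---|
| 0 | $(0,\ a,\ 0,\ 0,\ 0,\ -b)$ | $v_1=-a,\ \ v_3=-a,\ \ v_6=-b$ |
| 1 | $(U(a),\ 0,\ a,\ 0,\ 0,\ b)$ | $v_1=-\frac{A(a)}{2K},\ \ v_4=-\eta a,\ \ v_5=-b$ |
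| 2 | $(A(a),\ 0,\ 0,\ \frac{\chi(a)}{(1+\eta)K},\ b,\ 0)$ | $v_1=2A(a),\ \ v_4=-\tilde b,\ \ v_6=-b$ |
| 3 | $(-A(a),\ 0,\ 0,\ \tilde b,\ 0,\ V(b))$ | $v_1=-2A(a),\ \ v_3=-\eta\tilde b,\ \ v_6=-\frac{b'}{2K}$ |
| 4 | $(A(a),\ 0,\ \chi(\tilde b),\ 0,\ 0,\ b')$ | $v_2=-a',\ \ v_6=b'$ |
| 5 | $(0,\ a',\ 0,\ 0,\ 0,\ -b')$ | |

Each entry $u_i^{t+1}$ is either identically zero or a non-increasing rational piecewise-linear function of the listed entry $v_i^t$. All entries are uniformly bounded. For a small rational $\delta$, the local responses of Appendix F therefore give rational piecewise-linear QoS functions under which five periods perform one iteration of (4).

*Step 4: The entrant.* By Table I, $\bar q_1^t$ has its unique minimum at $t=4$. Give the entrant the price $1/2$ and the constant QoS $\bar q_1^4/2$. Whenever $q_1^t>\bar q_1^4$, the entrant lies below the segment from the origin to $(1,q_1^t)$ and has no subscribers. For small $\delta$, this holds except at times $t\equiv4\pmod 5$ with $A(a)=-2$.

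At such a time the entrant is a vertex, with adjacent slopes $\bar q_1^4$ and $\bar q_1^4-4\delta$, so its share is $8\delta/3$. For small $\delta$, NSP 1 remains a vertex, and it is the only incumbent whose share is affected. Its response at $t=4$ is zero on a fixed neighborhood. Hence the entrant does not disturb the schedule.

Given initial counter values, form a code $(a,b)$ of the initial idle state. Give the incumbents the initial shares $D(\bar q^0+\delta u^0)$, and give the entrant share zero. These shares are rational and computable. The entrant's average revenue is
$$\frac15\cdot\frac12\cdot\frac{8\delta}3=\frac{4\delta}{15}$$
if the machine halts, and zero otherwise. With $k=2\delta/15$, we have $\Pi=k$ in the first case and $\Pi=-k$ in the second. An algorithm for the entry problem would therefore decide halting. $\blacksquare$
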